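# Deep GMM without Bounded Critic Complexity: Consistency and Optimal Rates for Arbitrary First Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

The DeepGMM estimator of Bennett, Kallus and Schnabel is consistent when its critic class identifies the causal response and has vanishing Rademacher complexity. Later guarantees for adversarial instrumental variable estimators give rates, but these become vacuous once the instrument's strength falls below the estimation error of the critic class. We replace identification and critic complexity by one quantity, the *learnable relevance*: the expected amount by which the best first-stage regression beats the zero predictor on a new observation. For every class of first stages with densities bounded above and below, a modified DeepGMM game distinguishes nearby response functions with an error exponent proportional to $n$ times the learnable relevance of their difference. Up to constant factors in the exponent and the sample size, no method does better. This yields finite-sample consistency guarantees for general response classes, and the minimax rate for a scalar effect at every instrument strength and confidence level. For ReLU network first stages we find this rate explicitly, up to logarithms.

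## 1 Introduction

An instrument helps to estimate a causal effect only to the extent that we can work out how it moves the treatment. Suppose that patients are randomly assigned to physicians, whose habits affect which drug is prescribed. With a few physicians, each habit can be estimated accurately. With very many physicians, or with each described by a long feature vector, the error of the fitted first stage may be nearly as large as the first stage itself. The causal effect can often still be recovered, because a slight correlation between the fitted and true first stages may be enough.

The theory of flexible instrumental variable (IV) estimators does not cover this situation. Bennett, Kallus and Schnabel [1] introduced DeepGMM, a game between a response function and a critic that searches for violated moment conditions. Their Theorem 1 states that approximate equilibria are consistent if the critic class identifies the response and is small enough for a uniform law of large numbers. The error bounds that followed [3–6] likewise pay for the complexity of the critic class.

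In this paper we determine what should replace these conditions. We keep the game but generate its critics from a separate half of the data, by running a first-stage regression on many randomly corrupted copies of that half. We prove three things.

* The estimator is consistent under a condition that involves only the *expected* out-of-sample performance of the regression. The regression need not be accurate or come from a class of bounded complexity, and the outcome need not be bounded (Theorem 1 and Corollary 2).
* The same quantity limits every estimator, for each class of first stages separately (Theorem 3). For a scalar effect the upper and lower bounds match up to constants (Corollary 4).
* For shallow ReLU first stages of strength $r^2$ in dimension $d$, the minimax squared error is, up to logarithms, $\min\{1,\ (nr^2)^{-1}+n^{-1}(nr^4)^{-(d+3)/3}\}$ (Proposition 7).

These results assume bounded densities, which [1] does not. Corollary 5 recovers the conclusion of [1] for our game without that assumption.

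## 2 Setup and Notation

The observations are i.i.d. copies of $(Z,X,Y)$, with $Z$ and $X$ in standard Borel spaces, and
$$Y=g_0(X)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0,\qquad g_0\in\mathcal G .$$
We call the law $Q$ of $(Z,X)$ the *design*. It is unknown and belongs to a class $\mathcal Q$. Both $\mathcal G$ and $\mathcal Q$ may change with the sample size. Write $T_Qh=\mathbb E_Q[h(X)\mid Z]$, and write $\|\cdot\|$ for population $L^2$ norms.

A *contrast* is a function $h$ of $X$ with $|h|\le1$, typically a difference of two response functions. A *learner* $A$ is a measurable rule that maps a sample $D$ of pairs $(Z,X)$ to a function $A(D)$ of $Z$ with values in $[-1,1]$.

### 2.1 Existing methods for IV estimation

**Adversarial methods.** DeepGMM [1] minimizes over $g$ the criterion
$$\sup_{f\in\mathcal F}\ \mathbb E_n\big[f(Z)(Y-g(X))-\tfrac14f(Z)^2(Y-\tilde g(X))^2\big],$$
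where $\tilde g$ is a preliminary estimate. Bennett and Kallus [2] prove that regularized versions are efficient at a fixed identified law. Dikkala et al. [3] use a constant weight in the quadratic term and bound $\|T_Q(\hat g-g_0)\|$ by a critical radius that is at least that of $\mathcal F$. Source conditions lead to $L^2$ rates [4, 5], which can be attained with data-driven tuning [6].

**Many weak instruments.** For a linear model with $K$ instruments and first-stage strength $r^2$, two-stage least squares needs $nr^2/K\to\infty$, whereas bias-corrected and jackknife estimators need only $nr^2/\sqrt K\to\infty$ [7, 8]. Mikusheva and Sun [9] prove that the latter condition is necessary. Theirs is the closest earlier result to our lower bound. They also note that structure in the first stage, such as sparsity, changes the threshold [10]. Extensions treat growing lists of nonlinear moments [11], discrete instruments with many levels [12], and operators with drifting eigenvalues [13].

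**Learned instruments.** Fitting the first stage on separate data goes back to Angrist and Krueger [14], and has been combined with machine learning in linear models [15]. We use this idea. To our knowledge, it was not known whether it is optimal for general first-stage classes, or whether a guarantee in expectation on the first stage is enough.

## 3 Methodology

We first restate relevance as a prediction problem, and then build the estimator from it.

### 3.1 Reformulating relevance

For a contrast $h$ and a function $\varphi$ of $Z$, define the *gain*
$$\Gamma_Q(\varphi,h)=\mathbb E_Q[2\varphi(Z)h(X)-\varphi(Z)^2]=\|T_Qh\|^2-\|\varphi-T_Qh\|^2 .$$
This is the reduction in squared error from predicting $h(X)$ by $\varphi(Z)$ instead of by zero. For $h=g_0-g$ it is also, up to scaling, the population DeepGMM payoff with constant weight. The *learnable relevance* of $h$ is
$$R_n(h)=\sup_A\ \inf_{Q\in\mathcal Q}\ \mathbb E_{D\sim Q^n}\,\Gamma_Q(A(D),h).$$

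It has a dual form. Given a prior $\pi$ on $\mathcal Q$, draw $Q\sim\pi$, and then draw $D\sim Q^n$ and $(Z,X)\sim Q$ independently. Put
$$B_n^\pi(h)=\mathbb E\big[\mathbb E[h(X)\mid Z,D]^2\big].$$

**Lemma 1.** *Suppose that the designs in $\mathcal Q$ have bounded densities with respect to one probability measure. Then the supremum defining $R_n(h)$ is attained, and $R_n(h)=\inf_\pi B_n^\pi(h)$, where $\pi$ ranges over finitely supported priors. In particular, $R_n(\lambda h)=\lambda^2R_n(h)$ for $|\lambda|\le1$.*

If $T_Qh$ can be estimated with mean squared error $\delta_n^2$ throughout $\mathcal Q$, then $R_n(h)\ge\inf_Q\|T_Qh\|^2-\delta_n^2$. This is the usual comparison between strength and complexity. Section 5 shows that $nR_n(h)$ can diverge even when $R_n(h)$ is a vanishing fraction of $\inf_Q\|T_Qh\|^2$.

### 3.2 DeepGMM with generated critics

Take $2n$ observations. Let $D$ consist of the pairs $(Z,X)$ in the first half, and let $\mathbb E_n$ and $\|\cdot\|_n$ denote the average and the $L^2$ norm over the second half. Fix a reference law $\rho$ for $(Z,X)$, a finite set $\mathcal H$ of contrasts, and a learner $A_h$ for each $h\in\mathcal H$.

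A *diluted copy* of $D$ keeps each row independently with probability $1/2$, and otherwise replaces it by a fresh draw from $\rho$. The learner is not told which rows were replaced. Let $\tilde D_1,\tilde D_2,\dots$ be diluted copies that are independent given $D$, and define the critics
$$\varphi_{h,j}=A_h(\tilde D_j),\qquad h\in\mathcal H,\ j\ge1 .$$
With $\operatorname{clip}(y)=\max(-1,\min(1,y))$, the payoff and the criterion are
$$U(g,f)=\mathbb E_n\big[\operatorname{clip}(f(Z)Y)-f(Z)g(X)-4f(Z)^2\big],$$
$$\Psi(g)=\sup_{h\in\mathcal H,\ j\ge1}\Big\{U\big(g,\varphi_{h,j}/22\big)-\frac{2\log j}{n}\Big\}.$$
Our estimator is any $\hat g\in\mathcal G$ with
$$\Psi(\hat g)\le\inf_{g\in\mathcal G}\Psi(g)+\eta. \tag{1}$$
As in [1], this includes the response player's strategy in any $\eta/2$-approximate equilibrium of the penalized game.

### 3.3 Consistency

We use two assumptions and comment on them after the results.

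**Assumption 1 (Scale).** Every $g\in\mathcal G$ satisfies $|g|\le1/2$, and $\mathbb E[\epsilon^2\mid Z]\le1$.

**Assumption 2 (Bounded densities).** For some integer $\kappa\ge1$, every $Q\in\mathcal Q$ satisfies $1/\kappa\le dQ/d\rho\le\kappa$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. For any learners, with probability at least $1-\delta$, every $\hat g$ satisfying (1) and every $h\in\mathcal H$ obey*
$$\mathbb E\,\Gamma_Q(\varphi_{h,1},h)\ \le\ 11\min_{0\le\lambda\le1}\|h-\lambda(g_0-\hat g)\|_n^2+\frac{1300\,\kappa\log(8|\mathcal H|/\delta)}{n}+44\eta. \tag{2}$$
*Moreover, $A_h$ can be chosen, depending only on $(h,\mathcal Q,\rho,n)$, so that the left side is at least $\frac12R_{\lfloor n/(4\kappa)\rfloor}(h)$ for every $Q\in\mathcal Q$.*

Thus the estimation error cannot be close to any contrast in $\mathcal H$ whose first stage is sufficiently learnable. No complexity measure of the critics appears in (2).

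To obtain consistency, fix any seminorm $\|\cdot\|_*$ on the span of $\mathcal G$, such as the $L^2(\rho)$ norm. For $\Delta>0$ let
$$S_\Delta=\Big\{\frac{\Delta\,(g-g')}{\|g-g'\|_*}:\ g,g'\in\mathcal G,\ \|g-g'\|_*\ge\Delta\Big\},\qquad \underline R_n(\Delta)=\inf_{h\in S_\Delta}R_n(h).$$
We consider only $\Delta$ for which $S_\Delta$ is nonempty.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that $R=\underline R_{\lfloor n/(4\kappa)\rfloor}(\Delta)>0$. Let $\mathcal H\subseteq S_\Delta$ be a finite sup-norm net of $S_\Delta$ with mesh $\sqrt R/10$. Use the learners from the last part of Theorem 1, and let $\eta\le R/400$. Then, uniformly over the model,*
$$\mathbb P(\|\hat g-g_0\|_*\ge\Delta)\le 8|\mathcal H|\exp\Big(-\frac{nR}{5200\,\kappa}\Big).$$

The next theorem shows that learnable relevance limits every method.

**Theorem 3.** *Consider the model defined by $\mathcal G$, $\mathcal Q$ and Assumptions 1 and 2, with $n$ observations.*

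*(a) Let $g,g'\in\mathcal G$ satisfy $\|g-g'\|_\infty\le1/(4\kappa^2)$. Every test of $g_0=g$ against $g_0=g'$ has worst-case error probability at least*
$$\tfrac14\exp\big(-8\kappa^2\,nR_{3n}(g'-g)\big).$$

*(b) If $\mathcal G$ is convex, then every estimator $\hat g$ satisfies*
$$\sup\ \mathbb P\Big(\|\hat g-g_0\|_*\ge\frac{\Delta}{8\kappa^2}\Big)\ge\tfrac14\exp\big(-n\underline R_{3n}(\Delta)\big),$$
*where the supremum is over the model.*

For convex $\mathcal G$, uniform consistency therefore requires $n\underline R_{3n}(\Delta)\to\infty$. By Corollary 2, it is enough for the same quantity, at a constant fraction of the sample size, to dominate the local entropy $1+\log|\mathcal H|$ of the response class. For a scalar effect the entropy term disappears.

**Corollary 4.** *Let $\mathcal G=\{\theta b:|\theta|\le1/2\}$ for a nonzero contrast $b$, and suppose that Assumptions 1 and 2 hold. Let $e_n(\delta)$ be the infimum of those $\Delta$ for which some estimator based on $n\ge2$ observations has $\mathbb P(|\hat\theta-\theta_0|\ge\Delta)\le\delta$ throughout the model. For $\delta\le1/8$,*
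$$c\min\Big\{1,\frac{\log(1/\delta)}{nR_{3n}(b)}\Big\}\ \le\ e_n(\delta)^2\ \le\ C\min\Big\{1,\frac{\log(1/\delta)}{nR_{\lfloor n/(8\kappa)\rfloor}(b)}\Big\},$$
*where $c,C>0$ depend only on $\kappa$.*

Assumption 1 weakens the boundedness assumption of [1] to a bound on the conditional variance. Its numerical constants only fix the units of $Y$.

Assumption 2 imposes no smoothness or entropy condition, and it leaves the law of $Z$ unknown. Its upper bound excludes designs in which one rare observation reveals $Q$. In such designs a learner could have a large expected gain and yet be useless on most samples. Only this upper bound is needed for (2). The lower bound is used to show that dilution costs a constant factor, and to construct the confounding in Theorem 3.

For a fixed law, as in [1], Assumption 2 and dilution are both unnecessary.

**Corollary 5.** *Fix a law satisfying Assumption 1, and suppose that $\mathcal G$ has vanishing Rademacher complexity. Let $\mathcal F$ be a class of functions bounded by $1$ with $\lambda\mathcal F\subseteq\mathcal F$ for $|\lambda|\le1$. Let $h_1,h_2,\dots$ be an $L^2$-dense sequence in $\mathcal G-\mathcal G$, and suppose that for each $k$*
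$$\Gamma_Q(A_{h_k}(D),h_k)\ge\sup_{f\in\mathcal F}\Gamma_Q(f,h_k)-o_p(1). \tag{3}$$
*Take $\mathcal H=\{h_1,\dots,h_n\}$, $\varphi_{h,j}=A_h(D)$ for all $j$, and $\eta=o_p(1)$. Then*
$$\sup_{f\in\mathcal F}\big|\mathbb E_Q[f(Z)(g_0-\hat g)(X)]\big|\to0\quad\text{in probability.}$$

If $\mathcal F$ has vanishing Rademacher complexity, least squares over $\mathcal F$ satisfies (3). For Euclidean $Z$, a universally consistent regression [16] satisfies (3) whatever the complexity of $\mathcal F$.

The conclusion gives $\hat\theta\to\theta_0$ whenever the largest moment violation is bounded away from zero outside each neighborhood of $\theta_0$. This is the property used in the proof in [1]. It follows from the identification and continuity assumptions there when the parameter space is compact.

## 4 Practical Considerations

**Choosing the learners.** Inequality (2) applies to any regression method, including an overparameterized network. If $Q$ and $\rho$ have the same $Z$-marginal, the regression function in the diluted data is $(T_Qh+T_\rho h)/2$. One can then fit an ordinary regression, double it, subtract the known function $T_\rho h$, and clip. The optimal learners in Theorem 1 come from a minimax theorem and are not explicit in general.

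**The role of dilution.** A union bound over $\mathcal H$ needs critics that fail with exponentially small probability, while $R_n$ controls only an expectation. Retraining on disjoint blocks would reduce the sample size available to the learner, and $R_n$ can fall sharply with the sample size. Dilution lets every run use the same sample at a constant cost.

**Computation.** The criterion $\Psi$ is convex in $g$. Only finitely many critics matter, because $U$ is bounded and the penalty diverges. Their number can be very large, however, and we make no claim of computational efficiency.

## 5 Examples

In both examples $Z$ has a known law $\nu$, $X\in\{-1,1\}$, and $g_0(x)=\theta_0x$. The design is determined by the first stage $m=\mathbb E[X\mid Z]$, with $|m|\le1/2$. Assumption 2 holds with $\kappa=2$ and $\rho$ the product of $\nu$ and the uniform law. We write $R_n$ for $R_n(b)$ with $b(x)=x$.

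### 5.1 Many discrete instruments

**Proposition 6.** *Let $\nu$ be uniform on $K$ points, let $r\le1/2$, and allow every first stage with $\|m\|\ge r$. Then $R_n\asymp\min\{r^2,nr^4/K\}$, with universal constants.*

Corollary 4 gives
$$e_n(\delta)^2\asymp\min\Big\{1,\ \Big(\frac1{nr^2}+\frac K{(nr^2)^2}\Big)\log\frac1\delta\Big\}.$$
So the general theory reproduces the known threshold $nr^2/\sqrt K\to\infty$ of [7–9] with no logarithmic loss.

### 5.2 Neural network first stages

Let $\nu$ be uniform on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with $d\ge2$. Allow every first stage of the form
$$m(z)=\int_{\mathbb S^d}(w\cdot z)_+\,d\mu(w),\qquad |\mu|(\mathbb S^d)\le\tfrac12,\qquad\|m\|\ge r,$$
where $r>0$ is small enough for one to exist. These are shallow ReLU networks of unlimited width with bounded total weight.

**Proposition 7.** *Let $\gamma=(d+3)/3$ and $L=\min\{r^2,(nr^4)^\gamma\}$. For $n\ge2$, with constants depending only on $d$,*
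$$\frac{cL}{(\log n)^{\gamma}}-\frac Cn\ \le\ R_n\ \le\ CL(\log n)^{\gamma}+\frac Cn .$$
*Hence, for fixed $\delta\le1/8$ and up to powers of $\log n$,*
$$e_n(\delta)^2\ \asymp\ \min\Big\{1,\ \frac1{nr^2}+\frac1{n\,(nr^4)^{(d+3)/3}}\Big\}.$$

The last two terms balance at $r^2=n^{-(d+3)/(2d+3)}$, which is the regression rate for such networks in dimension $d$ [17]. Below this strength, a bound of the form (regression rate)$/r^2$ says nothing. For example, with $d=3$ and $r^2=n^{-7/10}$ that ratio diverges, while the minimax error for $\theta_0$ is $n^{-1/10}$ up to logarithms, and our estimator attains it.

## 6 Conclusions

**Other related literature and future work.** Several tools are borrowed. Using one witness per pair of candidates is in the spirit of Yatracos [18], and clipping follows Catoni [19]. Lemma 3 is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [20]. Lemma 5 adapts the tensorization of the less-noisy order of channels [21, 22]. We prove both in the form we need. The upper bound on $R_n$ in Proposition 7 uses Ingster's second-moment calculation [23].

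Some gaps remain. For general $\mathcal G$, our upper and lower conditions differ by the local entropy of $\mathcal G$. We have not found sharp constants, or a characterization that holds without Assumption 2. Our guarantees concern the modified game and not the original DeepGMM objective.

**Conclusions.** For designs with bounded densities, the difficulty of distinguishing two nearby causal responses is determined by how well their difference can be predicted from the instrument, out of sample and on average. A DeepGMM game with generated critics attains this limit up to constants, however complex the class of first stages.

## A Omitted Proofs

For a design $Q$ and a contrast $h$, write
$$q=\frac{dQ}{d\rho},\qquad q_Z(z)=\int q(z,x)\,\rho(dx\mid z),\qquad u(z)=\int h(x)q(z,x)\,\rho(dx\mid z).$$
Thus $T_Qh=u/q_Z$.

**Proof of Lemma 1.** The learners form a convex, weakly compact subset of $L^2(\rho^n\otimes\rho_Z)$. The expected gain is
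$$\int q^{\otimes n}\,(2Au-A^2q_Z)\,d(\rho^n\otimes\rho_Z).$$
It is concave and norm-continuous in $A$, hence weakly upper semicontinuous. Its average under a finitely supported prior $\pi$ is affine in $\pi$ and continuous in total variation. Sion's minimax theorem [24] lets us exchange the maximum over $A$ with the infimum over $\pi$, and the maximum is attained by compactness. For fixed $\pi$, the best learner is $\mathbb E[h(X)\mid Z,D]$, whose expected gain is $B_n^\pi(h)$. ∎

The next four lemmas prepare the proofs of the theorems.

**Lemma 2.** *Suppose that Assumption 1 holds, and that the functions $\varphi_{h,j}$ are bounded by $1$ and independent of the second half of the data. For $x>0$, with probability at least $1-4|\mathcal H|e^{-x}$, all $(\hat g,\eta)$ satisfying (1), all $h\in\mathcal H$ and all $\lambda\in[0,1]$ obey*
$$\max_{j\ge1}\Big\{\frac{\Gamma_Q(\varphi_{h,j},h)}{44}-\frac{2\log j}n\Big\}\le\frac14\|h-\lambda(g_0-\hat g)\|_n^2+\frac{3x}n+\eta .$$

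*Proof.* Condition on the critics. Fix a function $f$ of $Z$ with $|f|\le1/22$, and let $\xi=\operatorname{clip}(fY)-fg_0$. Since $e^{\operatorname{clip}(y)}\le1+y+y^2$ for every real $y$,
$$\begin{aligned}e^\xi&\le(1+fY+f^2Y^2)(1-fg_0+f^2g_0^2)\\&=1+f\epsilon+f^2(Y^2-Yg_0+g_0^2)+f^3(Yg_0^2-Y^2g_0)+f^4Y^2g_0^2 .\end{aligned}$$
We have $|g_0|\le1/2$ and $\mathbb E[Y^2\mid Z]\le9/4$, so $\mathbb E[e^\xi\mid Z]\le1+4f^2\le e^{4f^2}$. Replacing $f$ by $-f$ gives the same bound for $e^{-\xi}$. Hence, for either sign and any $t$,
$$\mathbb P\big(\pm\mathbb E_n\xi-4\mathbb E_nf^2>t/n\big)\le e^{-t}. \tag{4}$$

Next, for a contrast $h$, the variable $\zeta=9f^2-fh$ satisfies $|\zeta|\le1$ and $\zeta^2\le2f^2$. So $\mathbb Ee^\zeta\le\exp\mathbb E[11f^2-fh]$, and with probability at least $1-e^{-x}$,
$$\mathbb E_n[fh-9f^2]\ge\mathbb E[fh-11f^2]-x/n. \tag{5}$$
For $f=\varphi/22$ we have $\mathbb E[fh-11f^2]=\Gamma_Q(\varphi,h)/44$.

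Apply (4) with the plus sign and $t=x+2\log j$ to every $f=\varphi_{h,j}/22$. This gives $\Psi(g_0)\le x/n$ outside an event of probability $2|\mathcal H|e^{-x}$.

For each $h$, let $j$ attain the maximum in the statement. It exists because the gain is bounded, and it depends only on the critics. Apply (5), and (4) with the minus sign and $t=x$, to $f=\varphi_{h,j}/22$. This excludes a further event of probability $2|\mathcal H|e^{-x}$. For every bounded function $g$ we now have
$$\begin{aligned}U(g,f)&\ge\mathbb E_n[f(g_0-g)-8f^2]-\frac xn\\&\ge\mathbb E_n[fh-9f^2]-\frac14\|g_0-g-h\|_n^2-\frac xn\\&\ge\frac{\Gamma_Q(\varphi_{h,j},h)}{44}-\frac14\|g_0-g-h\|_n^2-\frac{2x}n .\end{aligned}$$
Take $g=g_0+\lambda(\hat g-g_0)$. As a supremum of affine functions, $\Psi$ is convex. Therefore
$$U(g,f)-\frac{2\log j}n\le\Psi(g)\le\Psi(g_0)+\eta\le\frac xn+\eta,$$
and the claim follows. ∎

**Lemma 3.** *Suppose that $q\le\kappa$, and let $s=8\kappa$. For $D\sim Q^n$, a diluted copy $\tilde D$, and measurable sets $E_1,E_2$,*
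$$\mathbb P(D\in E_1,\ \tilde D\in E_2)\ge\mathbb P(D\in E_1)^{1+s}\ \mathbb P(\tilde D\in E_2)^s .$$

*Proof.* Let $\alpha=1/(2\kappa)$ and $p=1/s=\alpha/4$. For $x\ge0$ put $y=\alpha+(1-\alpha)x$. The weighted AM–GM inequality, with weight $w=2p/(2+p)\le\alpha/4$, gives
$$y\ge(\alpha/w)^w\big((1-\alpha)x\big)^{1-w}.$$
Since $p\le1/8$, it follows that
$$y^{2+p}\ge16^p(1-\alpha)^2x^{2-p}\ge\frac{1+p}{1-p}(1-\alpha)^2x^{2-p}.$$
This says that $x\mapsto x^p+y^{-p}$ has nonpositive second derivative. By Jensen's inequality, any $F\ge0$ with $\mathbb EF=1$ therefore satisfies
$$\mathbb E\big(\alpha+(1-\alpha)F\big)^{-p}\le2-\mathbb EF^p\le1/\mathbb EF^p. \tag{6}$$

Let $W\sim Q$ be one row and $\tilde W$ its diluted version, whose law is $\tilde Q=(Q+\rho)/2$. The transition kernel $M$ from $W$ to $\tilde W$ satisfies $M\ge\rho/2\ge\alpha\tilde Q$. So $M=\alpha\tilde Q+(1-\alpha)M'$ for a Markov kernel $M'$ that also sends $Q$ to $\tilde Q$. For bounded $F\ge0$ with $\mathbb E_{\tilde Q}F=1$, convexity of $t\mapsto t^{-p}$ and (6) give
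$$\mathbb E_Q(MF)^{-p}\le\mathbb E_{\tilde Q}\big(\alpha+(1-\alpha)F\big)^{-p}\le1/\mathbb E_{\tilde Q}F^p .$$
Let $p'=p/(1+p)$. For bounded $G\ge0$, Hölder's inequality gives
$$\mathbb E_QG^{p'}\le\big(\mathbb E_Q[G\cdot MF]\big)^{p'}\big(\mathbb E_Q(MF)^{-p}\big)^{1-p'}.$$
Combining the last two displays and using homogeneity in $F$, we obtain
$$\mathbb E[G(W)F(\tilde W)]\ge(\mathbb EG^{p'})^{1/p'}(\mathbb EF^p)^{1/p} \tag{7}$$
for all bounded $F,G\ge0$.

Inequality (7) extends to $n$ independent rows by induction. Condition on the first pair $(W_1,\tilde W_1)$, apply the induction hypothesis to the other rows, and apply (7) to the two resulting functions of $W_1$ and $\tilde W_1$. Taking indicators finishes the proof. ∎

**Lemma 4.** *In the setting of Lemma 3, let $V$ be a bounded measurable function of a sample, and let $\delta\in(0,1)$. With probability at least $1-2\delta$,*
$$\max_{j\ge1}\{V(\tilde D_j)-2\log j\}\ge\mathbb EV(\tilde D_1)-2s-2(s+1)\log(1/\delta).$$

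*Proof.* Let $a=\mathbb EV(\tilde D_1)$. There is a $t\ge0$ for which $E_2=\{V>a-2s+t\}$ satisfies $\mathbb P(\tilde D_1\in E_2)\ge e^{-t/(2s)}$. Otherwise, integrating the tail of $V$ would give
$$a<a-2s+\int_0^\infty e^{-t/(2s)}\,dt=a .$$

Put $\tau=\delta^se^{-t/2}$ and $E_1=\{D:\mathbb P(\tilde D_1\in E_2\mid D)<\tau\}$. By Lemma 3,
$$\tau\,\mathbb P(D\in E_1)\ge\mathbb P(D\in E_1)^{1+s}e^{-t/2},$$
so $\mathbb P(D\in E_1)\le\delta$.

Given $D\notin E_1$, the first index $j$ with $\tilde D_j\in E_2$ has mean at most $1/\tau$. With conditional probability at least $1-\delta$ it satisfies $j\le1/(\tau\delta)$, that is, $2\log j\le t+2(s+1)\log(1/\delta)$. Since $V(\tilde D_j)>a-2s+t$, the terms in $t$ cancel and the bound follows. ∎

For the last lemma, let $P=(P_\omega)$ be a family of laws with densities $p_\omega$, indexed by finitely many designs $Q_\omega$. Given a prior $\pi$ and real numbers $a=(a_\omega)$ with prior mean $\bar a$, draw $\omega\sim\pi$ and $W\sim P_\omega$, and set
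$$v_P(\pi,a)=\operatorname{Var}\big(\mathbb E[a_\omega\mid W]\big)=\int\frac{\dot p^{\,2}}{\bar p},\qquad \bar p=\sum_\omega\pi_\omega p_\omega,\quad\dot p=\sum_\omega\pi_\omega(a_\omega-\bar a)p_\omega .$$
We use bars and dots in the same way for other quantities indexed by $\omega$. Let $B_n^\pi(h;P)$ be defined like $B_n^\pi(h)$, with $D$ replaced by $n$ draws from $P_\omega$.

**Lemma 5.** *Let $k\ge1$ be an integer. If $v_P(\pi,a)\le k\,v_{P'}(\pi,a)$ for all $\pi$ and $a$, then $B_n^\pi(h;P)\le2B_{kn}^\pi(h;P')$ for all $\pi$, $h$ and $n$.*

*Proof.* Let $P^\circ_\omega$ return a draw from $P_\omega$ with probability $1/k$, and a blank symbol otherwise. Then $v_{P^\circ}=v_P/k\le v_{P'}$. For any family $P$, if $O$ and $W\sim P_\omega$ are independent given $\omega$, then
$$\mathbb E\big[\mathbb E[a_\omega\mid O,W]^2\big]=\mathbb E\big[\mathbb E[a_\omega\mid O]^2\big]+\mathbb E\,v_P\big(\pi(\cdot\mid O),a\big).$$
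So replacing one draw from $P^\circ$ by a draw from $P'$ cannot reduce the second moment of the posterior mean.

Condition on the new instrument value $Z=z$, which only changes the prior, and take $a_\omega=T_{Q_\omega}h(z)$. Replacing $kn$ draws one at a time gives $B_{kn}^\pi(h;P')\ge B^\pi_{kn}(h;P^\circ)$.

The number of non-blank draws is independent of $(\omega,Z)$ and binomial with integer mean $n$. Its median is therefore $n$. Since $B_i^\pi(h;P)$ is nonnegative and nondecreasing in $i$, we get $B^\pi_{kn}(h;P^\circ)\ge\frac12B_n^\pi(h;P)$. ∎

**Proof of Theorem 1.** Let $x=\log(8|\mathcal H|/\delta)$, so that $x>2$. The event of Lemma 2 has probability at least $1-\delta/2$. For each $h$, apply Lemma 4 to $V=n\Gamma_Q(A_h(\cdot),h)/44$, with $\delta/(4|\mathcal H|)$ in place of $\delta$. With total probability at least $1-\delta$, for all $h$ and $\lambda$,
$$\frac{\mathbb E\,\Gamma_Q(\varphi_{h,1},h)}{44}\le\frac14\|h-\lambda(g_0-\hat g)\|_n^2+\frac{3x+2s+2(s+1)x}n+\eta .$$
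Since $3x+2s+2(s+1)x\le(3s+5)x\le29\kappa x$, this proves (2).

For the second claim, the diluted density $\tilde q=(1+q)/2$ satisfies $\dot{\tilde q}=\dot q/2$. Because $\bar q\ge1/\kappa$, it also satisfies $\bar{\tilde q}\le\kappa\bar q$. Thus $v_Q\le4\kappa\,v_{\tilde Q}$, and Lemma 5 gives
$$B_n^\pi(h;\tilde Q)\ge\tfrac12B^\pi_{\lfloor n/(4\kappa)\rfloor}(h)\ge\tfrac12R_{\lfloor n/(4\kappa)\rfloor}(h)$$
for every finitely supported $\pi$. The proof of Lemma 1, with $\tilde q^{\otimes n}$ in place of $q^{\otimes n}$, supplies a learner whose expected gain on diluted data is at least $\inf_\pi B_n^\pi(h;\tilde Q)$ for every $Q\in\mathcal Q$. ∎

**Proof of Corollary 2.** Let $\delta$ be the stated bound, which we may assume is less than $1$. If $\|\hat g-g_0\|_*\ge\Delta$, then $\lambda(g_0-\hat g)\in S_\Delta$ for some $\lambda\le1$. This function lies within $\sqrt R/10$ of some $h\in\mathcal H$. On the event of Theorem 1 we would then have $R/2\le(0.11+0.25+0.11)R$, which is false. ∎

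**Proof of Theorem 3.** (a) Let $h=g'-g$, and fix a finitely supported prior $\pi$. We construct laws of $W=(Z,X,S)$ with $S\in\{-1,1\}$, and set $Y=g(X)+S/2$. Densities are taken with respect to the product of $\rho$ and the uniform law on signs.

Under the first hypothesis, $W$ has density $q(z,x)$. Then $S$ is an independent fair sign, and the model holds with $g_0=g$.

Under the second hypothesis, $W$ has density
$$p(z,x,\sigma)=q(z,x)+2\sigma u(z),\qquad\sigma\in\{-1,1\}.$$
This is a density because $2|u|\le2\kappa\|h\|_\infty\le1/(2\kappa)\le q/2$. The design is still $Q$, and $\mathbb E[S/2\mid Z]=u/q_Z=T_Qh$. So $Y-g'(X)=S/2-h(X)$ has conditional mean zero and is bounded by $1$. The model therefore holds with $g_0=g'$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $W_1,\dots,W_n$ under the two hypotheses when $Q\sim\pi$. They give the same law to $(Z_i,X_i)_{i\le n}$. A sign with mean $t$ has KL divergence at most $t^2$ from a fair sign. The chain rule and Jensen's inequality thus give
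$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_i\mathbb E_1\big[\mathbb E_1[S_i\mid Z_{1:n},X_{1:n},S_{1:i-1}]^2\big]\le\sum_i\mathbb E_1\big[\mathbb E_1[S_i\mid Z_i,X_i,W_{-i}]^2\big].$$
Let hats denote posterior means given the other rows $W_{-i}$. Given $W_{-i}$, the row $W_i$ has density $\hat q+2\sigma\hat u$. Since $\hat q\ge1/\kappa\ge\hat q_Z/\kappa^2$, the $i$th term on the right equals
$$\mathbb E_1\int\frac{4\hat u^2}{\hat q}\,d\rho\ \le\ 4\kappa^2\,\mathbb E_1\int\frac{\hat u^2}{\hat q_Z}\,d\rho_Z=4\kappa^2B_{n-1}^\pi(h;P),$$
where $P$ is the family with densities $p$.

It remains to show that the signs add little information about the design. For any prior and any numbers $a$, we have $\bar p\ge\bar q/2$ and $\dot p=\dot q+2\sigma\dot u$. By Cauchy–Schwarz and Assumption 2,
$$\int\frac{\dot u^2}{\bar q}\,d\rho\le\kappa\|h\|_\infty^2\int\dot q^2\,d\rho\le\kappa^2\|h\|_\infty^2\,v_Q\le\frac{v_Q}{16}.$$
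Averaging over $\sigma$ gives
$$v_P\le2\int\frac{\dot q^2+4\dot u^2}{\bar q}\,d\rho\le3v_Q .$$
Lemma 5 now yields $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le8\kappa^2nB_{3n}^\pi(h)$.

Any test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ [25, Theorem 2.2]. The worst-case error is at least the error averaged over $\pi$. Optimizing over $\pi$ and using Lemma 1 proves (a).

(b) Let $h\in S_\Delta$. By convexity, $h/(4\kappa^2)=g'-g$ for some $g,g'\in\mathcal G$, and $\|g'-g\|_*=\Delta/(4\kappa^2)$. The test that picks whichever of $g,g'$ is closer to $\hat g$ is correct when $\|\hat g-g_0\|_*<\Delta/(8\kappa^2)$. Apply (a), use $R_{3n}(g'-g)=R_{3n}(h)/(16\kappa^4)$, and optimize over $h$. ∎

**Proof of Corollary 4.** Take $\|\theta b\|_*=|\theta|$. For $\Delta\le1$ we have $S_\Delta=\{\pm\Delta b\}$ and $\underline R_n(\Delta)=\Delta^2R_n(b)$. The upper bound follows from Corollary 2, with halves of size $\lfloor n/2\rfloor$ and $|\mathcal H|=2$, together with the trivial bound $e_n(\delta)\le1$.

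By Theorem 3(b), $e_n(\delta)\ge\Delta/(8\kappa^2)$ whenever $\Delta\le1$ and $n\Delta^2R_{3n}(b)<\log(1/(4\delta))$. For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, which gives the lower bound. ∎

**Proof of Corollary 5.** Symmetrization and contraction give
$$\sup_{h,h'\in\mathcal G-\mathcal G}\big|\|h-h'\|_n^2-\|h-h'\|^2\big|\to0\quad\text{in probability.}$$
On any finite sample, $\mathcal G-\mathcal G$ is totally bounded in $\|\cdot\|_n$. The display therefore shows that it is totally bounded in $\|\cdot\|$.

Fix $t>0$ and a finite $t$-net drawn from the sequence $(h_k)$. For large $n$ this net is contained in $\mathcal H$. The functional $J(h)=\sup_{f\in\mathcal F}\Gamma_Q(f,h)$ is 2-Lipschitz in $\|\cdot\|$. Apply Lemma 2 with $x=2\log n$ and $\lambda=1$ to the net point nearest $g_0-\hat g$, and use (3) on the finite net. This gives
$$J(g_0-\hat g)\le2t+11t^2+o_p(1).$$
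Since $t$ is arbitrary, $J(g_0-\hat g)\to0$ in probability. Finally, if $f\in\mathcal F$ and $a=\mathbb E_Q[fh]$, then $af\in\mathcal F$ and $J(h)\ge\Gamma_Q(af,h)\ge a^2$. ∎

## B Calculations for the Examples

Here the gain is $\Gamma(\varphi)=\|m\|^2-\|\varphi-m\|^2$. It is concave in $\varphi$, and clipping $\varphi$ to $[-1,1]$ cannot reduce it.

Let $\Pi$ be the projection onto the span of orthonormal functions $\phi_1,\dots,\phi_K$ in $L^2(\nu)$, and put $\hat m=\sum_l\big(\frac1n\sum_iX_i\phi_l(Z_i)\big)\phi_l$. Then $\mathbb E\hat m=\Pi m$ and $\mathbb E\|\hat m\|^2\le\|\Pi m\|^2+K/n$. So, for $\alpha\in[0,1]$,
$$\mathbb E\,\Gamma(\alpha\hat m)\ge\alpha\|\Pi m\|^2-\alpha^2K/n. \tag{8}$$

**Proof of Proposition 6.** The lower bound is (8) with $\Pi$ the identity and $\alpha=\min\{1,nr^2/(2K)\}$.

For the upper bound, use the prior $m(z)=r\sigma_z$ with independent fair signs $\sigma_z$. Each observation in cell $z$ carries at most $r^2$ nats of information about $\sigma_z$, so $I(\sigma_z;D)\le nr^2/K$. By Pinsker's inequality, $\mathbb E[\mathbb E[\sigma_z\mid D]^2]\le\min\{1,2nr^2/K\}$. Multiplying by $r^2$ bounds $B_n^\pi$, and hence $R_n$. ∎

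**Proof of Proposition 7.** Constants depend only on $d$, and we may assume that $n$ is large. We use two published facts about spherical harmonics.

* The kernel $(w\cdot z)_+$ acts on harmonics of degree $l$ by a scalar $\lambda_l$, with $\lambda_l=0$ for odd $l\ge3$ and $|\lambda_l|\asymp l^{-(d+3)/2}$ for even $l\ge2$ [26, Appendix D.2]. The space of these harmonics has dimension $\asymp l^{d-1}$.
* For each $k\ge1$ there is a zonal convolution operator $V_k$ whose kernel has $L^1$ norm bounded uniformly in $k$. Its multipliers lie in $[0,1]$, equal $1$ for $l\le k$, and vanish for $l\ge2k$ [27, Section 2.6].

Let $a_w$ be the result of applying $I-V_k$ to $z\mapsto(w\cdot z)_+$. These facts, and the commutativity of zonal convolutions, give the following for some constant $C_1$.

1. The norm $\beta=\|a_w\|$ does not depend on $w$, and $\beta^2\asymp k^{-3}$.
2. Each $a_w$ is a ReLU network of total weight at most $C_1$. Also $\|a_w\|_\infty\le C_1$ and $\|a_w-a_{w'}\|_\infty\le C_1|w-w'|$.
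3. For every $f\in L^2(\nu)$, $\int\langle a_w,f\rangle^2\,d\nu(w)\le Ck^{-d-3}\|f\|^2$.

*Lower bound on $R_n$.* Since $R_n\ge0$, we may assume that $nL\ge1$, which implies $r^2\ge n^{-4/5}$. Let $k=\lceil(C_2\log n/(nr^4))^{1/3}\rceil$ for a large constant $C_2$. Bernstein's inequality and a $1/n$-net of the sphere show that, with probability at least $1-1/n$,
$$\sup_w\Big|\frac1n\sum_iX_ia_w(Z_i)-\langle m,a_w\rangle\Big|\le C\Big(\beta\sqrt{\frac{\log n}n}+\frac{\log n}n\Big)\le\frac{r^2}4. \tag{9}$$
Let $\varphi_1$ be the element of least norm in the closed convex set
$$\Big\{\varphi\in L^2(\nu):\ \sup_w\Big|\frac1n\sum_iX_ia_w(Z_i)-\langle\varphi,a_w\rangle\Big|\le\frac{r^2}4\Big\},$$
with $\varphi_1=0$ if the set is empty.

On the event (9) this set contains $m$. Hence $\langle m-\varphi_1,\varphi_1\rangle\ge0$, and so $\Gamma(\varphi_1)\ge\|\varphi_1\|^2$. Integrating $|\langle\varphi_1-m,a_w\rangle|\le r^2/2$ against the weights $\mu$ of $m$ also gives
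$$\|\varphi_1\|\,\|m\|\ge\langle\varphi_1,(I-V_k)m\rangle\ge\langle m,(I-V_k)m\rangle-r^2/4 .$$
After clipping, the gain is always at least $-2$. So the clipped $\varphi_1$ has expected gain at least $-2/n$. If $\langle m,V_km\rangle\le\|m\|^2/2$, then $\|\varphi_1\|\ge r/4$ on the event (9), and the expected gain is at least $r^2/32-2/n$.

Let $\varphi_2$ be the estimator in (8) for the harmonics of degree at most $2k$, so that $K\le Ck^d$, with $\alpha=\frac18\min\{1,nr^2/K\}$. Its expected gain is at least $\alpha\|\Pi m\|^2-\alpha r^2/8\ge-r^2/64$. If $\langle m,V_km\rangle>\|m\|^2/2$, then $\|\Pi m\|^2\ge r^2/2$ and the expected gain is at least $3\alpha r^2/8$.

By concavity, in either case the average of the two clipped estimators has expected gain at least $c\min\{r^2,nr^4/k^d\}-1/n$. Substituting the value of $k$ and using $nr^2\ge1$ proves the lower bound.

*Upper bound on $R_n$.* For any prior $\pi$, with independent draws $m,m'\sim\pi$,
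$$R_n\le B_n^\pi\le\frac2n\log\mathbb E\,e^{2n\langle m,m'\rangle}. \tag{10}$$
To see the second inequality, consider the KL divergence of the mixture law of $2n$ pairs from $\rho^{2n}$. By the chain rule and Pinsker's inequality it is at least $\frac12\sum_{i<2n}B_i^\pi\ge\frac n2B_n^\pi$. It is at most the logarithm of the second moment of the likelihood ratio, which is $\log\mathbb E(1+\langle m,m'\rangle)^{2n}$.

A point prior with $\|m\|=r$ gives $R_n\le r^2$. Put $y=nr^4\log n$. The bound $R_n\le r^2$ suffices if $nr^2\le1$ or $y\ge1$, so assume that neither holds. Let
$$k=\lfloor y^{-1/3}\rfloor,\qquad N=\Big\lfloor\frac{\beta^2}{8C_1^2r^2}\Big\rfloor .$$
Then $1\le k\le n$, $\beta^2\asymp y$, and $N\asymp nr^2\log n$ is at least $1$. If $N>k^d$, then $r^2\le Cy^\gamma$, and $R_n\le r^2$ again suffices. So assume that $N\le k^d$.

Draw independent directions $w_i\sim\nu$ and fair signs $\sigma_i$, and set
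$$F=\sum_{i=1}^N\sigma_ia_{w_i},\qquad m=\frac F{2C_1N}.$$
This $m$ has total weight at most $1/2$. We have $\mathbb E\|F\|^2=N\beta^2$ and $\mathbb E\|F\|^4\le3N^2\beta^4$. By the Paley–Zygmund and Markov inequalities,
$$N\beta^2/2\le\|F\|^2\le48N\beta^2$$
with probability at least $1/12-1/48$.

For fixed $w$, the summands of $\langle a_w,F\rangle$ are bounded by $\beta^2$. By property 3, their total variance is at most $CNk^{-d-3}\beta^2\le C\beta^4$. Bernstein's inequality and a net of size polynomial in $n$ then give
$$\sup_w|\langle a_w,F\rangle|\le C\beta^2\log n$$
with probability at least $1-1/48$.

Let $\pi$ be the law of $m$ conditioned on these two events, whose intersection has probability at least $1/24$. Under $\pi$ we have $r\le\|m\|\le Cr$, so $\pi$ is a prior on the model. Fix an $m'$ satisfying both events. Removing the conditioning on $m$ gives
$$\mathbb E_{m\sim\pi}\,e^{2n\langle m,m'\rangle}\le24\Big(\int\cosh\frac{n\langle a_w,m'\rangle}{C_1N}\,d\nu(w)\Big)^N .$$
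The argument of $\cosh$ is bounded in absolute value by $Cn\beta^2\log n/N^2\le C$. On that range $\cosh t\le1+Ct^2$. By property 3, the right side is therefore at most
$$24\exp\big(Cn^2k^{-d-3}r^2/N\big)\le24\exp\big(Cn^2r^4k^{-d}\big).$$
Now (10) gives $R_n\le Cnr^4y^{d/3}+C/n$. Together with $R_n\le r^2$, this proves the upper bound. The statement about $e_n(\delta)$ follows from Corollary 4. ∎
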